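# Blind Distances of Hybrid Scattering Networks: The Binary Expansion Is Worst-Case Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid scattering networks use dyadic powers of a lazy random walk to obtain wide receptive fields with few layers. Wenkel et al. detect a structural difference at distance $d$, under a non-cancellation assumption, with one wavelet for each one in the binary expansion of $d$. We prove that this count is exactly optimal in the worst case, whatever the width, the nonlinearities and the largest dyadic scale. More generally, an architecture with finitely many diffusion scales can detect every such difference if and only if $d$ is a sum of at most one scale from each layer. The lower bound holds on unweighted graphs, for two tree neighborhoods whose features differ at a single leaf. These graphs have large degree, depending on $d$ and on the scales. With edge weights and dyadic scales, the number of neighbors depends on $d$ alone. We also determine when more scales can replace depth. On weighted $n$-node graphs with arbitrary features, a fixed number $m$ of layers needs $\Theta(n^{1/m})$ dyadic scales, and $\Theta(\log n)$ dyadic scales need $\Omega(\log n)$ layers.

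## 1 Introduction

Graph neural networks (GNNs) such as the graph convolutional network (GCN) [2] build node representations by repeated local averaging. Many rounds of averaging cause *oversmoothing* [3]. Few rounds cause *underreaching* [4], since a node learns nothing about distant parts of the graph. Geometric scattering addresses both problems with band-pass filters built from the powers $P,P^2,P^4,\dots,P^{2^J}$ of the lazy random walk $P$. A single filter then has a receptive field of radius $2^J$.

Wenkel, Min, Hirn, Perlmutter and Wolf [1] combine these filters with GCN channels and study which nodes the resulting networks discriminate. They consider two nodes whose neighborhoods first differ at distance $d$, and assume that the difference does not cancel along shortest paths. They then write $d=2^{k_1}+\dots+2^{k_m}$ and use the wavelets of scales $k_1,\dots,k_m$. The depth of this cascade is the number $s(d)$ of ones in the binary expansion of $d$.

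The binary expansion looks like a convenience of the proof. Because the walk is lazy, $P^t$ gives positive weight to every node within distance $t$, so one wavelet of a large enough scale already covers the difference. Indeed, Remark 3 of [1] suggests that the analysis extends to cascades whose scales add up to at least $d$.

We show that the binary expansion cannot be avoided. Our lower bounds allow any width and arbitrary node-wise functions between the diffusions.

1. **An exact criterion.** Suppose layer $\ell$ uses the powers $P^t$ with $t$ in a finite set $T_\ell\ni0$. The architecture can detect all non-canceling differences at distance $d$ if and only if $d\in T_1+\dots+T_m$ (Theorems 1 and 2). For dyadic scales up to $2^J$ and $d<2^{J+1}$, the required depth is exactly $s(d)$. The counterexamples are unweighted graphs of large degree, and the two neighborhoods differ at one node only.
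2. **Uniformity in the scales.** With edge weights, the number of neighbors, the weights and the size of the missed difference can be made independent of $J$ (Theorem 3).
3. **A trade-off between depth and scales.** On weighted $n$-node graphs with arbitrary features, a fixed depth $m$ handles all distances only once $J$ is of order $n^{1/m}$, and this order suffices (Theorem 4 and Corollary 2).

For example, the attention network of [1], with one attention layer and one residual convolution, has a receptive field of radius 9. It can nevertheless be blind to a single changed node at distance 6, for all values of its parameters.

Sec. 2 discusses earlier work and Sec. 3 fixes notation. Sec. 4 defines the class of networks, and Sec. 5 states the results and outlines the main proof. Sec. 6 treats specific architectures and Sec. 7 concludes. Complete proofs are in the appendix.

## 2 Related Work

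Graph scattering transforms were introduced in [6], [7], [8], and the version considered here uses diffusion wavelets [5]. Tong et al. [9] and Johnson et al. [10] replace dyadic scales by scales chosen from data and report empirical gains. Our results give the exact worst-case price of any fixed choice of scales. Xu et al. [11] show that the absolute value can make scattering non-injective. The obstruction studied here is independent of the nonlinearity.

Chen, Chen and Bruna [12] separate message passing from models that apply a node-wise function to precomputed linear filters. Vasileiou et al. [13] compare spectral GNNs with the Weisfeiler–Leman test. Arvind et al. [14] study a hierarchy of spectral invariants, and Gai et al. [15] prove that the corresponding networks can need depth linear in the number of nodes. Those networks have access to walks of all lengths in every layer, so their lower bounds do not measure the cost of omitting scales. With all powers of $P$ available, one layer discriminates every pair considered here. For such pairs, we know of no earlier depth lower bound beyond the receptive-field bound $m\ge d/2^J$. Fuhlbrück et al. [16] determine how many consecutive walk lengths are needed to compare two nodes. Corollary 2 answers an analogous question for sparse sets of lengths and multi-layer nonlinear networks.

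Sumsets also govern the gridding effect of dilated convolutions [17]. There, the filters have holes in their supports, whereas powers of a lazy walk have none.

Our proofs use several standard tools. We encode a signed matrix in two copies of an index set, as in the 2-lifts of Bilu and Linial [18] and in the spirit of the gadgets of Cai, Fürer and Immerman [19]. We unfold prescribed neighbor counts into a tree, as in the theory of graph coverings [20]. We also use Descartes' rule of signs and the orthogonalization of Müntz systems [21, Ch. 3].

## 3 Geometric Scattering Background

### 3.1 Diffusion Wavelets and Hybrid Networks

Graphs are connected, undirected and loopless, with positive edge weights. They are finite unless stated otherwise, and *unweighted* if all weights equal one. We write $W$ for the weighted adjacency matrix, $\deg(u)$ for the weighted degree and $D$ for the degree matrix. Distance counts edges, and $\mathcal N_v^r$ is the subgraph induced by the nodes within distance $r$ of $v$, including $v$. The features of node $u$ form the row $X[u]$ of a matrix $X$.

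The lazy random walk and the dyadic wavelets are
$$P=\tfrac12(I+WD^{-1}),\qquad \Psi_0=I-P,\qquad \Psi_k=P^{2^{k-1}}-P^{2^k}\quad(k\ge1).$$
A *scattering cascade* with nonlinearity $\sigma$ and weight matrix $\Theta$ computes
$$\sigma\big(\Psi_{k_m}\cdots\sigma(\Psi_{k_2}\,\sigma(\Psi_{k_1}X\Theta))\cdots\big).$$
The hybrid networks of [1] add low-pass channels $A,A^2,A^3$, where $A=(D+I)^{-1/2}(W+I)(D+I)^{-1/2}$. They merge the channels by concatenation (Sc-GCN) or by node-wise attention (GSAN). They then apply a residual convolution, whose filter is a linear combination of $I$ and $P$.

### 3.2 Structural Differences

**Definition 1 ($d$-Pair).** Let $d\ge1$. Two nodes $v,w$ form a *$d$-pair* for $X$ if the following hold.

1. There is a weight-preserving isomorphism $\phi:\mathcal N_v^d\to\mathcal N_w^d$ with $\phi(v)=w$, and $X[u]=X[\phi(u)]$ for all $u\in\mathcal N_v^{d-1}$.
2. $(P^dX)[v]\ne(P^dX)[w]$.

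The pair is *simple* if, in addition, $\mathcal N_v^d$ is a tree, $\phi$ preserves the degree of every node, and $X[u]\ne X[\phi(u)]$ for exactly one $u\in\mathcal N_v^d$.

By Lemma 1 of [1], the hypotheses of Theorem 2 of that paper yield a $d$-pair. Condition 2 comes from its assumption of *no coincidental correspondence*.

Our main examples use the *triangle count*, which assigns to $u$ the number of triangles in $\mathcal N_u^1$. This is one of the 1-intrinsic features proposed in [1]. For $d\ge2$, a simple $d$-pair for the triangle count meets all the hypotheses on the graph and features in Theorem 2 of [1], with $K=1$ and $L=d-1$. Nothing can cancel, since there is only one difference and one shortest path to it.

## 4 Diffusion Networks

We keep track only of the powers of $P$ that each layer may use.

**Definition 2 (Diffusion Network).** An *architecture* of depth $m$ is a tuple $\mathcal T=(T_1,\dots,T_m)$ of subsets of $\mathbb N_0$, each containing $0$. It is *finite* if every $T_\ell$ is finite. A *$\mathcal T$-network* computes
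$$X^0[u]=F_0\big(\deg(u),X[u]\big),\qquad X^\ell[u]=F_\ell\Big(\big((P^tX^{\ell-1})[u]\big)_{t\in T_\ell}\Big),\quad 1\le\ell\le m,$$
where the $F_\ell$ are arbitrary vector-valued functions. It *discriminates* $v$ and $w$ if $X^m[v]\ne X^m[w]$. The *sumset* of the architecture is
$$\Sigma=T_1+\dots+T_m=\{t_1+\dots+t_m:\ t_\ell\in T_\ell\}.$$

The functions $F_\ell$ need not be continuous and may be chosen with full knowledge of the graph. They therefore cover weights, biases, skip connections, attention over channels, and graph-level statistics shared by all nodes.

Let $\Lambda_J=\{0,1,2,4,\dots,2^J\}$ and $\Lambda_\infty=\bigcup_J\Lambda_J$. A network is *$J$-dyadic* if every $T_\ell$ equals $\Lambda_J$. Any function of the outputs at a node of all scattering cascades with at most $m$ wavelets from $\Psi_0,\dots,\Psi_J$, for given weights and nonlinearities, is a $J$-dyadic network of depth $m$.

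On a regular graph, $A^r$ is a polynomial of degree $r$ in $P$. The low-pass channels of [1] are then covered by including $0,1,2,3$ in $T_\ell$. For the output at a given node, regularity is needed only within its receptive field.

## 5 Theory of Blind Distances

We begin with the upper bound, which needs only linear filters.

**Theorem 1.** *Let $v,w$ be a $d$-pair in a weighted graph with $n$ nodes. Then $d\le n-1$. If $d\in\Sigma$ or $|\Sigma|\ge n$, some linear $\mathcal T$-network discriminates $v$ and $w$. In the $J$-dyadic case, so does a single scattering cascade with at most $m$ wavelets, for any $\sigma$ with $\sigma(0)=0$ and $\sigma'(0)\neq0$.*

The case $d\in\Sigma$ is the idea behind the binary expansion in [1]. The case $|\Sigma|\ge n$ follows from Descartes' rule of signs. Our main result is the converse of the first case.

**Theorem 2.** *Let $\mathcal T$ be a finite architecture and let $d\ge1$ with $d\notin\Sigma$. There is an unweighted graph containing a simple $d$-pair $v,w$ for the triangle count that no $\mathcal T$-network discriminates. All nodes within distance $d+\max\Sigma$ of $v$ or $w$ have the same degree, which depends on $d$ and $\mathcal T$.*

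We therefore call the positive integers outside $\Sigma$ the *blind distances* of $\mathcal T$. The function $s$ is subadditive, so an integer $d<2^{J+1}$ is a sum of $m$ elements of $\Lambda_J$ exactly when $m\ge s(d)$. This gives the following.

**Corollary 1.** *Let $1\le d<2^{J+1}$. The least $m$ such that every $d$-pair is discriminated by some $J$-dyadic network of depth $m$ is $s(d)$. The same holds for simple $d$-pairs for the triangle count in unweighted graphs.*

**Remark 1.** The extension suggested in Remark 3 of [1] thus fails for general cascades whose scales add up to at least $d$. For every $J$, there is already a simple 3-pair on which $\Psi_0,\dots,\Psi_J$ all give equal responses.

One might suspect that the examples must degenerate as $J$ grows. With edge weights, they need not.

**Theorem 3.** *For every $d\ge1$ there is a constant $C_d$ with the following property. For every $J$, some weighted graph contains a simple $d$-pair $v,w$ for the triangle count $x$ such that:*

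1. *every node has at most $C_d$ neighbors, and all weights lie in $[1/C_d,C_d]$;*
2. *$|(P^dx)[v]-(P^dx)[w]|\ge1/C_d$;*
3. *no $J$-dyadic network of depth less than $s(d)$ discriminates $v$ and $w$.*

These graphs are balls in one infinite graph, on which all dyadic scales fail simultaneously.

By Theorem 1, a counterexample must have more than $|\Sigma|$ nodes. If we allow weights and arbitrary features, and do not ask for a simple pair, this bound is attained up to a factor $O(d)$.

**Theorem 4.** *Let $\mathcal T$ be a finite architecture and let $d\ge1$ with $d\notin\Sigma$. There is a weighted graph with $(d+1)(2|\Sigma|+3)$ nodes and diameter at most $d+2$ that contains a $d$-pair which no $\mathcal T$-network discriminates. The feature is the indicator of one node.*

In particular, scales far larger than the diameter do not remove a blind distance.

Let $m(n,J)$ be the least depth at which $J$-dyadic networks can discriminate every $d$-pair, for every $d$ and all features, in every weighted graph with at most $n$ nodes.

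**Corollary 2.** *As $n\to\infty$, the following hold.*

1. *For fixed $m\ge1$, the least $J$ with $m(n,J)\le m$ is $\Theta(n^{1/m})$.*
2. *If $J=O(\log n)$, then $m(n,J)=\Omega(\log n)$. If $J\ge\log_2n$, then $m(n,J)\le\log_2n$.*
3. *If $J/\log n\to\infty$ and $J=n^{o(1)}$, then*
$$m(n,J)=(1+o(1))\,\frac{\log n}{\log(J/\log n)}.$$

All three lower-bound theorems rest on one lemma, which reduces a statement about nonlinear networks to a pattern of zeros in the powers of a matrix.

**Definition 3 (Lift).** Let $N$ be a real matrix indexed by a finite set $\mathcal I$. Consider the *signed types* $(i,+),(i,-)$ for $i\in\mathcal I$, together with finitely many *neutral types*. Let $\alpha\mapsto\bar\alpha$ flip signs and fix neutral types. A locally finite graph whose nodes carry types is a *lift* of $N$ if there is a matrix $M$, indexed by types, such that:

1. $\deg(u)$ depends only on the type of $u$, and not on its sign;
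2. $\sum_{u'\text{ of type }\beta}W[u,u']/\deg(u')=M[\alpha,\beta]$ for every node $u$ of type $\alpha$;
3. $M[\bar\alpha,\bar\beta]=M[\alpha,\beta]$, and $M[(i,+),(j,+)]-M[(i,+),(j,-)]=N[i,j]$.

**Definition 4 (Barrier).** A *barrier* from $i_0$ to $i_*$ for a matrix $Q$ and an architecture $\mathcal T$ is a chain $\mathcal I_0\subseteq\dots\subseteq\mathcal I_m\subseteq\mathcal I$ with $i_0\in\mathcal I_0$ and $i_*\notin\mathcal I_m$, such that
$$Q^t[i,j]=0\qquad\text{for all }0\le r<m,\ t\in T_{m-r},\ i\in\mathcal I_r,\ j\notin\mathcal I_{r+1}.$$

**Lemma 1.** *Suppose that $Q=I+N$ has a barrier from $i_0$ to $i_*$. In a lift of $N$, let $x$ be the indicator of the type $(i_*,+)$, and let $v,w$ have types $(i_0,+),(i_0,-)$. Then no $\mathcal T$-network with input $x$ discriminates $v$ and $w$, and*
$$(P^tx)[v]-(P^tx)[w]=2^{-t}Q^t[i_0,i_*]\qquad(t\ge0).$$

*Proof Sketch for Theorem 2.* The shift matrix on $\{0,\dots,d\}$ has a barrier from $0$ to $d$ whenever $d\notin\Sigma$. However, laziness restricts us to matrices $Q=I+N$ whose part $N$ can be realized by transition probabilities, and the shift is far from the identity.

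We therefore let the shift $t\mapsto t+1$ act on polynomials in $t$. In a Newton basis whose interpolation points run through the partial sumsets of $\mathcal T$, this operator is triangular with unit diagonal and has the required zeros. A diagonal rescaling brings it close to the identity. We combine copies of it and conjugate them, so that exactly one path of length $d$ remains. Unfolding the resulting matrix into a tree, with triangles marking the type $(i_*,+)$, gives a simple $d$-pair to which Lemma 1 applies. ∎

## 6 Consequences for Specific Architectures

**Hybrid networks.** A GSAN layer of [1] uses $A,A^2,A^3,\Psi_1,\Psi_2,\Psi_3$ and is followed by a residual convolution. On the graphs of Theorem 2, its outputs at $v$ and $w$ are those of a network with $T_1=\{0,1,2,3,4,8\}$ and $T_2=\{0,1\}$. Hence
$$\Sigma=\{0,1,2,3,4,5,8,9\}.$$
Distances 6 and 7 are blind for any number of heads and any parameters.

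For deeper networks, the low-pass channels save at most one layer. Suppose $d$ is a sum of $j$ threes and $l$ powers of two. Since $3j<2^{j+1}$, we have $s(d)\le l+s(3j)\le l+j+1$. Layers with scales $\Lambda_J\cup\{3\}$ thus need depth at least $s(d)-1$.

**Choice of scales.** Suppose all layers share one set of scales. By Theorems 1 and 2, maximizing the first blind distance is exactly the classical postage stamp problem [22]. Dyadic scales are a poor solution at small depth. With two layers, distance 7 is blind for every $J$. In contrast, the five scales $\{1,3,5,7,8\}$ leave no blind distance up to 16, and the $2b-1$ scales $\{1,\dots,b\}\cup\{2b,3b,\dots,b^2\}$ leave none up to $b^2+b$.

## 7 Conclusion

In the worst case, the distances at which a diffusion network detects structural differences are given by the sumset of its scales, which can be much smaller than its receptive field. For dyadic wavelets, the depth obtained from the binary expansion in [1] is exactly optimal.

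These results concern exact discrimination and make no claim about typical data. Our unweighted examples have large degree, and the difference $(2\Delta)^{-d}$ seen by $P^d$ at degree $\Delta$ is small. We do not know whether Corollary 1 holds under an absolute bound on the degree, or whether Corollary 2 holds for unweighted graphs.

## Appendix A

### A.1 Supplemental Notation

Put $\Sigma_0=\{0\}$ and $\Sigma_{r+1}=\Sigma_r+T_{m-r}$ for $0\le r<m$. Since every $T_\ell$ contains $0$, we have $\Sigma_0\subseteq\dots\subseteq\Sigma_m=\Sigma$.

We use two standard forms of Descartes' rule [21, Ch. 3]. A nonzero real combination of $k$ distinct monomials has at most $k-1$ positive zeros. A nonzero real combination of $k$ functions $t\mapsto\lambda^t$, with distinct $\lambda>0$, has at most $k-1$ real zeros.

### A.2 Proof of Theorem 1

Choose a column $x$ of $X$ such that $f(t)=(P^tx)[v]-(P^tx)[w]$ has $f(d)\ne0$. The matrix $P$ is diagonalizable with eigenvalues in $[0,1]$. Hence $f(t)=\sum_\lambda\gamma_\lambda\lambda^t$, with at most $n$ terms and the convention $0^0=1$.

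Let $k$ be the number of positive $\lambda$ with $\gamma_\lambda\ne0$. Since $f(d)\ne0$, we have $k\ge1$. If there is no term with $\lambda=0$, then $f$ has at most $k-1\le n-1$ zeros in $\mathbb N_0$. Otherwise $k\le n-1$, and $f$ has at most $k-1$ positive zeros and possibly the zero $t=0$. In both cases $f$ has at most $n-1$ zeros in $\mathbb N_0$.

The map $\phi$ preserves weights, degrees and features on $\mathcal N_v^{d-1}$. Thus $f(0)=\dots=f(d-1)=0$, and so $d\le n-1$.

Under either hypothesis of the theorem, some $t=t_1+\dots+t_m\in\Sigma$ has $f(t)\ne0$. The network $X\mapsto P^{t_m}\cdots P^{t_1}X$ then discriminates $v$ and $w$.

In the dyadic case, substitute $P^{2^j}=I-\Psi_0-\dots-\Psi_j$ and expand. Since $X[v]=X[w]$, some product $\Psi_{k_l}\cdots\Psi_{k_1}X$ with $1\le l\le m$ differs at $v$ and $w$. With $\Theta=\eta I$, the corresponding cascade equals
$$\eta\,\sigma'(0)^l\,\Psi_{k_l}\cdots\Psi_{k_1}X+o(\eta),$$
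so it discriminates $v$ and $w$ for small $\eta>0$. ∎

### A.3 Proof of Lemma 1

Regard a function $y$ of the type as a signal on the graph, and put $\delta y(i)=y(i,+)-y(i,-)$. By condition 2 of Definition 3, $Py$ is again a function of the type, namely $\frac12(I+M)y$. By condition 3,
$$\delta(My)(i)=\sum_\beta M[(i,+),\beta]\big(y(\beta)-y(\bar\beta)\big)=\sum_jN[i,j]\,\delta y(j).$$
Therefore $\delta(P^ty)=2^{-t}Q^t\delta y$. As $\delta x$ is the indicator of $i_*$, this gives the formula in the lemma.

Every $X^\ell$ is a function of the type. We show by induction that $\delta X^\ell$ vanishes on $\mathcal I_{m-\ell}$.

*$\ell=0$:* For $i\ne i_*$, the types $(i,+)$ and $(i,-)$ have the same degree and feature, and $i_*\notin\mathcal I_m$.

*$\ell-1\to\ell$:* Let $i\in\mathcal I_{m-\ell}$ and $t\in T_\ell$. Row $i$ of $Q^t$ is supported on $\mathcal I_{m-\ell+1}$, where $\delta X^{\ell-1}$ vanishes. Hence $\delta(P^tX^{\ell-1})(i)=0$. All arguments of $F_\ell$ thus agree at $(i,+)$ and $(i,-)$.

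Taking $\ell=m$ gives $X^m[v]=X^m[w]$. ∎

### A.4 Clocks

In A.4 and A.5, vectors are rows and linear maps act on the right. Fix $\mathcal T$ and $d\notin\Sigma$.

**Definition 5 (Clock).** A *clock* consists of a finite-dimensional real vector space $E$, an invertible linear map $S$, vectors $e_t=e_0S^t$ for $t\in\mathbb Z$, a linear functional $\mu$, and ordered bases $\mathcal B_0,\dots,\mathcal B_d$ of $E$. Writing $U_r=\operatorname{span}\{e_t:t\in\Sigma_r\}$, we require:

- **(C1)** The first vector of $\mathcal B_a$ is $e_a$. If $a\in\Sigma_r$, then $U_r$ is spanned by a subset of $\mathcal B_a$.
- **(C2)** $\mu(e_0)=1$. If $t\in\Sigma_r$, $0\le b\le d$ and $\mu(e_{t-b})\ne0$, then $b\in\Sigma_r$.

Let $S_a$ denote the matrix of $S$ in the basis $\mathcal B_a$.

**Lemma 2.**

(a) *If $\mathcal T$ is finite, there is a clock defined over $\mathbb Q$ in which every $S_a-I$ is strictly upper triangular.*

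(b) *If $T_1=\dots=T_m=\Lambda_\infty$, then for every $\eta>0$ there is a clock with $\sum_{i,j}|(S_a-I)[i,j]|<\eta$ for all $a$.*

*Proof.* (a) Let
$$Z=\{t-b:\ t\in\Sigma,\ 0\le b\le d\}\cup\{0,\dots,d\},\qquad k=|Z|.$$
Put $E=\mathbb R^k$ and $e_t=(1,t,\dots,t^{k-1})$. By the binomial theorem, $e_{t+1}=e_tS$ for an invertible rational matrix $S$. The vectors $e_\tau$ with $\tau\in Z$ form a basis, by Vandermonde's determinant. Define $\mu(e_0)=1$ and $\mu(e_\tau)=0$ for $\tau\in Z\setminus\{0\}$. In (C2), $\mu(e_{t-b})\ne0$ then forces $b=t\in\Sigma_r$.

Fix $a$. Enumerate $Z$ as $\tau_0=a,\tau_1,\dots,\tau_{k-1}$ so that every $\Sigma_r$ containing $a$ is an initial segment. The Newton polynomials $p_j(t)=\prod_{i<j}(t-\tau_i)$, for $0\le j<k$, form a basis of the polynomials of degree less than $k$. Hence there is a rational basis $\mathcal B_a$ in which $e_t$ has coordinates $(p_0(t),\dots,p_{k-1}(t))$.

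In this basis, $e_a=(1,0,\dots,0)$, and the last nonzero coordinate of $e_{\tau_i}$ has index $i$. This gives (C1). Since $p_j(t+1)-p_j(t)$ has degree less than $j$, the matrix $S_a-I$ is strictly upper triangular.

(b) Here $\Sigma_r=\{t\ge0:s(t)\le r\}$. Let $q=2^K>d$, and let $Z$ be the set of residues modulo $q$ of the numbers $t-b$ with $t\in\Sigma$ and $0\le b\le d$. The set $\Lambda_\infty$ meets $K+1$ residue classes, so
$$k:=|Z|\le(d+1)(K+1)^m.$$
Define unit vectors in $E=\mathbb R^{2k+1}$ by
$$e_t=\frac1{\sqrt{k+1}}\Big(1,\ \big(\cos\tfrac{2\pi jt}{q},\ \sin\tfrac{2\pi jt}{q}\big)_{j=1}^k\Big).$$
Then $e_{t+1}=e_tS$, where $S$ is a direct sum of rotations and $\|S-I\|_2\le2\pi k/q$.

The vector $e_t$ depends only on $t$ modulo $q$. By trigonometric interpolation, the vectors $e_\tau$ with $\tau\in Z$ are linearly independent. Choose $\mu$ equal to $1$ on $e_0$ and $0$ on the others. In (C2), $\mu(e_{t-b})\ne0$ forces $t\equiv b\pmod q$. Then $b$ consists of the last $K$ binary digits of $t$, so $s(b)\le s(t)\le r$.

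Gram–Schmidt orthogonalization gives orthonormal bases $\mathcal B_a$ satisfying (C1). In each of them,
$$\sum_{i,j}|(S_a-I)[i,j]|\le(2k+1)^2\cdot\frac{2\pi k}{2^K},$$
which tends to $0$ as $K\to\infty$. ∎

### A.5 From Clocks to Delay Lines

**Definition 6 (Delay Line).** A *delay line* is a matrix $Q=I+N$ indexed by a finite set $\mathcal I$, with *main indices* $i_0,\dots,i_d$ and a *height* $h:\mathcal I\to\frac12\mathbb Z$, such that:

- **(D1)** $Q$ has a barrier from $i_0$ to $i_d$.
- **(D2)** $h(i_a)=a$, no other index has integer height, and $|h(i)-h(j)|\le1$ whenever $Q[i,j]\ne0$.
- **(D3)** $Q[i_a,i_{a+1}]>0$ and $Q[i_{a+1},i_a]=0$ for $0\le a<d$.

An *arc* is a pair $(i,j)$ with $N[i,j]\ne0$, possibly with $i=j$. The arcs $(i_a,i_{a+1})$ are the *main arcs*.

Conjugation by a positive diagonal matrix preserves (D1)–(D3). By (D2), a sequence of $d$ steps from $i_0$ to $i_d$ must raise the height by one at every step, so
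$$Q^d[i_0,i_d]=\prod_{a<d}Q[i_a,i_{a+1}]>0.\tag{1}$$

**Lemma 3.** *Every clock yields a delay line with $Q[i_a,i_{a+1}]=1$. The matrix $Q$ is block upper triangular with $\binom{d+2}2$ diagonal blocks, each equal to some $S_a$. For the clock of Lemma 2(a), $N$ is rational and strictly upper triangular, and $h(j)\ge h(i)$ for every arc $(i,j)$.*

*Proof.* Take one copy of $E$ for each pair $0\le a\le b\le d$, and write $(y)_{a,b}$ for the vector $y$ in that copy. Give the copy $(a,b)$ the basis $\mathcal B_a$, and order the copies lexicographically. Let $\mathcal I$ be the resulting basis of the direct sum. By (C1), $i_a=(e_a)_{a,a}$ belongs to $\mathcal I$. Terms in a copy with an index $d+1$, including $i_{d+1}$, are read as zero.

Put $\mu_b(y)=\mu(yS^{-b})$, so that $\mu_{b+1}(yS)=\mu_b(y)$ and $\mu_b(e_b)=1$. Define
$$(y)_{a,b}\,\widehat Q=(yS)_{a,b}+(yS)_{a,b+1},\qquad (y)_{a,b}\,R=\begin{cases}\mu_b(y)\,i_b,&b>a,\\0,&b=a.\end{cases}$$
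Since $R^2=0$, the matrix $Q=(I-R)\widehat Q(I+R)$ is conjugate to $\widehat Q$.

*The barrier.* Let $\mathcal U_r$ be the span of all $(e_t)_{a,b}$ with $a,t\in\Sigma_r$. By (C1), it is spanned by a subset $\mathcal I_r$ of $\mathcal I$. For $\tau\in T_{m-r}$, such a generator satisfies
$$(e_t)_{a,b}\,\widehat Q^{\,\tau}=\sum_{c=0}^{d-b}\binom\tau c(e_{t+\tau})_{a,b+c}\in\mathcal U_{r+1}.$$
The map $R$ sends the same generator to $0$ or to $\mu(e_{t-b})\,i_b$. If the latter is nonzero, then $b\in\Sigma_r$ by (C2), and so $i_b\in\mathcal U_r$. Thus $R$ preserves every $\mathcal U_r$.

It follows that $Q^\tau=(I-R)\widehat Q^{\,\tau}(I+R)$ maps $\mathcal U_r$ into $\mathcal U_{r+1}$. Finally, $i_0\in\mathcal I_0$, and $i_d\notin\mathcal I_m$ because $d\notin\Sigma$. This proves (D1).

*The entries.* Direct computation gives
$$(y)_{a,a}\,Q=(yS)_{a,a}+(yS)_{a,a+1}+\mu_a(y)\,i_{a+1},\tag{2}$$
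and, for $b>a$,
$$(y)_{a,b}\,Q=(yS)_{a,b}+(yS)_{a,b+1}+\mu_{b-1}(y)\,i_b-\mu_b(y)\big[(e_{b+1})_{b,b}+(e_{b+1})_{b,b+1}\big].\tag{3}$$
In (3), the two multiples of $i_{b+1}$ cancel. Their coefficients are $\mu_{b+1}(yS)$ and $-\mu_b(y)\mu_{b+1}(e_{b+1})$.

Eqs. (2) and (3) show that $Q$ is block upper triangular with diagonal blocks $S_a$, and that $Q[i_a,i_{a+1}]=\mu_a(e_a)=1$. This proves (D3).

*The height.* Put $h(i_a)=a$. Give the other basis vectors of the copy $(a,a)$ height $a+\frac12$. Give all basis vectors of a copy $(a,b)$ with $b>a$ height $b-\frac12$.

Eq. (2) leads from heights $\{a,a+\frac12\}$ to heights $\{a,a+\frac12,a+1\}$. Eq. (3) leads from height $b-\frac12$ to heights $\{b-\frac12,b,b+\frac12\}$. This proves (D2).

The only possible decrease in height is a step into $i_a$ from another basis vector of the copy $(a,a)$. No such step occurs if $S_a$ is upper triangular, because $i_a$ is the first basis vector of that copy. The remaining claims follow from Lemma 2(a). ∎

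### A.6 From Delay Lines to Graphs

**Lemma 4.** *Let $Q=I+N$ be a delay line and let $\Delta>0$. Suppose that each arc has a weight $\omega_{ij}>0$ and an integer $c_{ij}\ge1$ with $c_{ij}\omega_{ij}=\Delta|N[i,j]|$, where $c_{ij}=1$ on main arcs. Suppose also that, for every $i$,*
$$\rho_i:=\Delta-\sum_{\text{arcs }(i,j)}(c_{ij}+2)\,\omega_{ij}-2\sum_{\text{arcs }(j,i)}\omega_{ji}-4\cdot\mathbf 1_{\{i=i_d\}}>0.$$
*Then $N$ has an infinite lift with all degrees equal to $\Delta$, finitely many distinct weights and a bounded number of neighbors per node. Its triangle count is the indicator of the type $(i_d,+)$, and it contains a simple $d$-pair of types $(i_0,+),(i_0,-)$. If $\Delta$ is an integer and all $\omega_{ij}=1$, the lift can be taken unweighted.*

*Proof.* Add a neutral type $o_i$ for each $i\in\mathcal I$. We prescribe labeled edges at every type. Let $\epsilon\in\{+,-\}$.

1. *Arc edges.* Let $(i,j)$ be an arc, and let $\varsigma$ be the sign of $N[i,j]$. A node of type $(i,\epsilon)$ has $c_{ij}+1$ forward edges to type $(j,\varsigma\epsilon)$ and one forward edge to type $(j,-\varsigma\epsilon)$. A node of type $(j,\epsilon)$ has one backward edge to each of the types $(i,+)$ and $(i,-)$. These edges have weight $\omega_{ij}$ and are labeled by the arc and the direction. Each is forward at one end and backward at the other.
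2. *Marker edges.* A node of type $(i_d,\epsilon)$ has two edges to type $(i_d,+)$ and two to type $(i_d,-)$, all of weight one.
3. *Padding edges.* Put $\omega_i=1$ in the unweighted case and $\omega_i=\rho_i/3$ otherwise. A node of type $(i,\epsilon)$ has $\rho_i/\omega_i$ edges of weight $\omega_i$ to type $o_i$. A node of type $o_i$ has one such edge to each of $(i,+)$ and $(i,-)$. It also has edges to type $o_i$: $\Delta-2$ unit edges in the unweighted case, and otherwise one edge of weight $\Delta-2\omega_i$.

Every prescribed edge has a counterpart in the list of the type at its other end. We may therefore start from a node $v$ of type $(i_0,+)$ and repeatedly attach a new node for each missing edge. We make one exception. The two marker edges from a node of type $(i_d,+)$ to its own type are supplied by attaching a triangle with two new nodes of that type.

These triangles are the only cycles of the resulting graph, so the triangle count is the indicator of $(i_d,+)$. All degrees equal $\Delta$, and the prescribed edges are symmetric under the sign flip. Only the forward edges of the arc $(i,j)$ contribute to $M[(i,+),(j,+)]-M[(i,+),(j,-)]$, and they contribute $\varsigma c_{ij}\omega_{ij}/\Delta=N[i,j]$. Hence the graph is a lift of $N$. It contains a node $w$ of type $(i_0,-)$, reached from $v$ through $o_{i_0}$.

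*The neighborhoods are trees.* Give nodes of types $(i,\pm)$ and $o_i$ the height $h(i)$. An edge changes the height by at most one, so all nodes of types $(i_d,\pm)$ are at distance at least $d$ from $v$ and from $w$. Each triangle has a unique node nearest to $v$, and likewise for $w$. Thus $\mathcal N_v^d$ and $\mathcal N_w^d$ contain at most one node of each triangle, and both are trees. Root them at $v$ and $w$.

*The isomorphism.* The label of an edge at a node determines its weight, its label at the other end, and the type of the other end up to sign. The number of edges with a given label does not depend on the sign of the node. We may therefore define $\phi$ level by level, starting from $\phi(v)=w$, by matching the children of $u$ and $\phi(u)$ label by label. Any such choice gives a weight-preserving isomorphism that preserves types up to sign.

A node of type $(i_d,\pm)$ in either tree lies at depth $d$, and the height rises by one at every step of its path from the root. Padding edges do not change the height, so this path runs through the types $(i_a,\pm)$ for $a=0,\dots,d$.

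By (D3) and $c_{i_ai_{a+1}}=1$, a node of type $(i_a,\epsilon)$ at depth $a<d$ has exactly three children of types $(i_{a+1},\pm)$. Their signs are $+,-,\epsilon$, and we match them in this order. Among the nodes of types $(i_a,\pm)$ at depth $a$, the signs of $u$ and $\phi(u)$ then differ only along the path that always takes the third child. Consequently, the triangle count differs at exactly one node, which has depth $d$.

Condition 2 of Definition 1 follows from Lemma 1 and Eq. (1). ∎

### A.7 Proof of Theorem 2

Take the delay line given by Lemmas 2(a) and 3. Let $\pi(i)\in\{1,\dots,|\mathcal I|\}$ be the position of $i$ in the ordered basis. For a small rational $\eta>0$, put
$$g(i)=\begin{cases}h(i),&i\text{ is a main index},\\ h(i)+\eta\big(\pi(i)-|\mathcal I|\,h(i)\big),&\text{otherwise.}\end{cases}$$
On main arcs, $g(j)-g(i)=1$. We claim that $0<g(j)-g(i)<1$ on every other arc. By Lemma 3, we have $0<\pi(j)-\pi(i)<|\mathcal I|$ and $h(j)-h(i)\in\{0,\frac12,1\}$.

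- If $h(j)-h(i)=\frac12$, the claim holds for small $\eta$.
- If $h(j)=h(i)$, neither index is main, and $g(j)-g(i)=\eta\,(\pi(j)-\pi(i))$.
- If $h(j)=h(i)+1$ and the arc is not main, neither index is main, and $g(j)-g(i)=1-\eta\,(|\mathcal I|-\pi(j)+\pi(i))$.

This proves the claim for small $\eta$.

Let $L$ be a common denominator of the values of $g$. Let $z$ be a large multiple of all denominators of $N$, and put $\Delta=z^L$. Conjugate $N$ to
$$N'[i,j]=N[i,j]\,\Delta^{g(i)-g(j)}.$$
Set $\omega_{ij}=1$ and
$$c_{ij}=\Delta|N'[i,j]|=|N[i,j]|\,z^{L(1-g(j)+g(i))}.$$
On main arcs, $c_{ij}=1$. On other arcs, the exponent of $z$ is an integer between $1$ and $L-1$, so $c_{ij}$ is a positive integer of size $O(\Delta/z)$. Hence all $\rho_i$ are positive for large $z$.

Lemma 4, applied to $I+N'$, gives an infinite unweighted $\Delta$-regular graph with a simple $d$-pair $v,w$. By Lemma 1, no $\mathcal T$-network discriminates them.

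Finally, pass to the ball about $v$ of radius $\operatorname{dist}(v,w)+d+\max\Sigma+1$. Every node within distance $d+\max\Sigma$ of $v$ or $w$ keeps its edges and its triangle count. The outputs of a $\mathcal T$-network at $v$ and $w$ depend only on these data, as do the conditions of Definition 1. This finite graph has all the required properties. ∎

### A.8 Proof of Theorem 3

Let $m=s(d)-1$ and $T_1=\dots=T_m=\Lambda_\infty$, so that $d\notin\Sigma$. Lemmas 2(b) and 3 give a delay line in which the absolute values of the entries in the diagonal blocks of $N$ sum to less than $1/20$.

Let $\pi(i)$ now be the position of the block containing $i$, and conjugate $N[i,j]$ to $N[i,j]\,\eta^{\pi(j)-\pi(i)}$. This fixes the diagonal blocks and shrinks all others. For small $\eta$ we obtain $\sum_{i,j}|N[i,j]|<1/10$.

Put $\Delta=8$, $c_{ij}=1$ and $\omega_{ij}=8|N[i,j]|$. Then $\rho_i>8-5\cdot\frac8{10}-4=0$. Lemmas 1 and 4 give an infinite graph, depending only on $d$, with a simple $d$-pair that no $\mathcal T$-network discriminates. Every $J$-dyadic network of depth at most $m$ is such a network.

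For a given $J$, truncate the graph as in A.7, with $m2^J$ in place of $\max\Sigma$. Truncation creates no new weights or neighbors, and it does not change $(P^dx)[v]-(P^dx)[w]\ne0$. One constant $C_d$ therefore works for all $J$. ∎

### A.9 Proof of Theorem 4

Let $k=|\Sigma|+1$ and $0<\eta<1/(3k)$. Choose distinct $z_1,\dots,z_k\in(1-\eta,1)$, and put
$$e_t=k^{-1/2}(z_1^t,\dots,z_k^t),\qquad U_r=\operatorname{span}\{e_t:t\in\Sigma_r\}.$$
By Descartes' rule, the $k$ vectors $e_t$ with $t\in\Sigma\cup\{d\}$ are linearly independent. Choose an orthonormal basis $b_1=e_0,b_2,\dots,b_k$ such that each $U_r$ is spanned by an initial segment. Then $U_m=\operatorname{span}\{b_1,\dots,b_{k-1}\}$ and $\langle e_d,b_k\rangle\ne0$.

Let $S$ be the matrix of $\operatorname{diag}(z_1,\dots,z_k)$ in this basis. It is symmetric, and $S-I$ is negative definite with norm less than $\eta$. Let $H$ be the adjacency matrix of the path on $\{0,\dots,d\}$, and put
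$$Q=S\otimes(I+\eta H),\qquad \mathcal I=\{1,\dots,k\}\times\{0,\dots,d\},\qquad i_0=(1,0),\qquad i_*=(k,d).$$
We call the second coordinate of an index its *level*.

For $t\in T_{m-r}$, the map $S^t$ sends $U_r$ into $U_{r+1}$. Since $Q^t=S^t\otimes(I+\eta H)^t$, the sets $\mathcal I_r=\{(j,a):b_j\in U_r\}$ form a barrier from $i_0$ to $i_*$. Moreover,
$$Q^d[i_0,i_*]=\langle e_d,b_k\rangle\,\eta^d\ne0.\tag{4}$$

The matrix $N=Q-I$ is symmetric with negative diagonal. Each row has at most $3k$ nonzero entries, each of absolute value at most $\eta$. Thus $\rho_i=1-\sum_j|N[i,j]|$ is positive.

Take one node for each signed type. Whenever $N[i,j]\ne0$ has sign $\varsigma$, join $(i,\epsilon)$ to $(j,\varsigma\epsilon)$ by a single edge of weight $|N[i,j]|$. No loops arise, because the diagonal of $N$ is negative. For each level $a$, add a neutral node $o_a$, joined with weight $\rho_i$ to both $(i,+)$ and $(i,-)$ for every $i$ of level $a$.

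All signed nodes have degree one, and the graph is a lift of $N$. It has $(d+1)(2k+1)=(d+1)(2|\Sigma|+3)$ nodes. Since $S[j,j]>0$, the nodes $((j,a),\epsilon)$ for $a=0,\dots,d$ form a path. Together with the nodes $o_a$, these paths show that the diameter is at most $d+2$.

Let $v=(i_0,+)$ and $w=(i_0,-)$, and let $x$ be the indicator of $(i_*,+)$. The sign flip is a weight-preserving automorphism taking $v$ to $w$. An edge changes the level by at most one, so $x$ vanishes within distance $d-1$ of both nodes. By Lemma 1 and Eq. (4), $v,w$ form a $d$-pair that no $\mathcal T$-network discriminates. ∎

### A.10 Proof of Corollary 2

For the $J$-dyadic architecture of depth $m\ge1$, counting subsets and multisets of scales gives
$$\binom{J+1}m\le|\Sigma|\le\binom{J+1+m}m.$$
Also, $d=2^{m+1}-1$ is not in $\Sigma$, and $2|\Sigma|+3\le4|\Sigma|$. Theorems 1 and 4 therefore give
$$\binom{J+1}m\ge n\ \Longrightarrow\ m(n,J)\le m,\qquad\quad 2^{m+3}\binom{J+1+m}m\le n\ \Longrightarrow\ m(n,J)>m.\tag{5}$$

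*Part 1.* For fixed $m$, both binomial coefficients are $\Theta(J^m)$ as $J\to\infty$, so the claim follows from Eq. (5).

*Part 2.* Suppose $J\le C\log_2n$, and take $m=\lfloor c\log_2n\rfloor$ with $0<c<1$. The bound $\binom{a}{m}\le(ea/m)^m$ gives
$$2^{m+3}\binom{J+1+m}m\le n^{\,c\log_2(2e(C+1)/c)+o(1)}.$$
The exponent is less than one for small $c$ and large $n$, which proves the lower bound. If $J\ge\log_2n$, every $d$-pair has $d\le n-1<2^J$ by Theorem 1. Depth $s(d)\le\log_2(d+1)\le\log_2n$ then suffices.

*Part 3.* Put $y=J/\log n$ and $m=\lfloor\theta\log n/\log y\rfloor$ for a fixed $\theta>0$. Then $m\to\infty$, $m=o(\log n)$ and $\log(J/m)=(1+o(1))\log y$. Hence $2^{m+3}=n^{o(1)}$, and both binomial coefficients in Eq. (5) equal $n^{\theta+o(1)}$. For large $n$, the first implication applies if $\theta>1$, and the second applies if $\theta<1$. ∎
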